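# Mastering fair games: some player can always be made to finish last

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master plays on behalf of all but one of the players in a game. Azar, Feige, Feldman and Tennenholtz showed that if the game is invariant under all permutations of the players, then the master can guarantee each of his players at least the expected payoff of the remaining, independent player. We ask how much of this symmetry is needed. The answer comes from a theorem that assumes no symmetry: *in every finite game there is a player whom the others, using one correlated strategy, can force to have a lowest expected payoff, whatever she plays.* More strongly, there are handicaps under which every player can be forced into last place. For two players this is the minimax theorem. The proof for more players uses random spanning trees.

It follows that the master's guarantee holds in every finite *fair* game, meaning one whose symmetries act transitively on the players. Unlike in the fully symmetric case, correlation can be indispensable. Against several colluding outsiders, the master can match their average payoff in every game with a given symmetry group if and only if translates of their seats tile the set of players. The handicaps and strategies can be computed exactly in polynomial time in graphical and polymatrix games, and approximately with polynomially many payoff queries in arbitrary finite games with payoffs in $[0,1]$.

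**Keywords:** minimax theorem, coalitions, symmetric games, spanning trees

## 1. INTRODUCTION

Three friends sit down to a four-player card game with a stranger. Play proceeds clockwise and the first dealer is drawn at random, so no seat is better than another. The friends may agree on a randomized plan in advance, but they may not signal during play or share their winnings. Is there a plan under which each of them does at least as well as the stranger in expectation, however the stranger plays?

Azar, Feige, Feldman and Tennenholtz [3] introduced a model for questions of this kind. A *master* $M$ chooses the strategies of $n$ players, the *members*, whose utilities are nontransferable. An *independent* player $I$ behaves arbitrarily. They proved that $M$ can guarantee all members their product minimax values simultaneously. In particular, in a fully symmetric game no member needs to fall behind $I$.

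Our card game is not fully symmetric. It is invariant under rotations of the table, but sitting just before the stranger differs from sitting just after him. The same happens in games played on a ring or a torus. The equilibrium argument of [3] still protects the *average* member in such games. To protect each member, however, one needs to exchange members while $I$ stays in place, and a rotation cannot do this. Meanwhile $I$ can pick a victim and tailor his play to her seat. We give a three-player example in which a member's product minimax value, measured relative to $I$, is negative, and no independent randomization protects both members.

Nevertheless, the friends always have a plan. The reason is a property of arbitrary finite games: some player can be put in last place by the others. That is, they have a single correlated strategy under which each of them expects at least as much as she does, against each of her strategies. If all seats are equivalent, then this player may be taken to be $I$.

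We prove a stronger statement. Every finite game has a vector of *handicaps* such that, once they are subtracted from the payoffs, every player can be put last. With two players, the difference of the handicaps is the value of the zero-sum game of payoff differences. With more players, each of the strategies must defend several payoffs at once, a setting in which the minimax theorem generally fails [4].

The proof considers challenges in which a player names a strategy and a rival whom she claims to beat. Given a random challenge for every player, each player points at her rival. To punish a player, the others draw their own challenges, conditioned on their pointers forming a spanning tree directed toward her. Her pointer closes a cycle, and payoff differences cancel around a cycle.

We then consider an independent player who controls a set $K$ of seats. It is observed in [3] that, in fully symmetric games, it matters whether $|K|$ divides the number of members. For a general symmetry group, we show that divisibility is replaced by tiling. We also determine the exact worst-case shortfall when no tiling exists.

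Finally, we consider games too large to write down. Handicaps can be computed in polynomial time when payoffs are sums of explicitly given local tables. For $N$ players, $m$ strategies each and payoffs in $[0,1]$, accuracy $\varepsilon$ takes an expected $O(Nm\log(Nm)/\varepsilon^2)$ payoff queries. In a fair game with known symmetries, the master needs only $O(m\log(Nm)/\varepsilon^2)$. The handicap theorem and the master's guarantee also extend to countably many players with continuous payoffs in $[0,1]$.

### Related work.

The closest work is [3], whose model we use. Symmetries that permute both players and strategies go back to Nash [13]. Their variants are studied by Ham [10] and Plan [15], and their computation by Tewolde et al. [16]. Von Stengel and Koller [18] study a team facing an adversary, but the team has one common payoff. Ge et al. [7] ask when a single player can secure an equal share against many opponents. We are not aware of an earlier proof that some player can always be put last, or of individual guarantees under transitive symmetry.

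Our proof follows the pattern of Hart and Schmeidler's existence proof for correlated equilibria [11], in which a mixture of constraints is answered using stationary distributions. They use one Markov chain on the strategies of each player and obtain a product distribution. We use a chain on the *players* for each strategy profile and obtain a correlated distribution. The tools are the Markov chain tree theorem [1] and the matrix-tree theorem [17]. The former has been used in games to analyze swap regret [5]. Our algorithms adapt two methods known from equilibrium computation: the ellipsoid method of Papadimitriou and Roughgarden [14], in the exact form of Jiang and Leyton-Brown [12], and multiplicative weights [6, 8].

## 2. SOME RELATIVE SAFETY NOTIONS

A game $G$ has players $P_i$, indexed by $V=\{0,\dots,n\}$, where $N=n+1\ge2$. Player $P_i$ has a set $A_i$ of at most $m$ strategies and a payoff function $u_i$ on $A=\prod_k A_k$. We write $A_{-i}=\prod_{k\neq i}A_k$. Unless stated otherwise, $I$ is $P_0$ and $M$ controls the rest. Payoffs lie in $[0,1]$, except in the example below. For finite games this can always be arranged by a common affine rescaling.

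The *lead* of $P_i$ over $P_j$ is $D_{ij}=u_i-u_j$. For $s\in A_i$ and a distribution $\mu$ on $A_{-i}$, its expectation is denoted by $D_{ij}(s,\mu)$.

**DEFINITION 1.** *A distribution $\mu$ on $A_{-i}$* puts $P_i$ last *if $D_{ij}(s,\mu)\le0$ for all $s\in A_i$ and $j\in V$. A strategy for $M$ is* parity-safe *if it puts $P_0$ last.*

*A* handicap system *consists of a vector $w\in\mathbb R^V$ and, for each $i$, a distribution $\mu_i$ on $A_{-i}$, such that*

$$D_{ij}(s,\mu_i)\le w_i-w_j\qquad\text{for all } i,j\in V,\ s\in A_i. \tag{1}$$

*The $\varepsilon$-approximate versions allow an additive error of $\varepsilon$ in each inequality.*

Thus we compare expected payoffs, and ties are allowed. Comparing $I$ with the member whose realized payoff is lowest is too demanding even under full symmetry [3, Proposition 7].

### 2.1 Notions of symmetry

An *automorphism* $\phi$ of $G$ is a permutation of $V$, together with bijections $A_i\to A_{\phi(i)}$, such that $u_{\phi(i)}(\phi a)=u_i(a)$ for all $i$ and $a$. For a permutation group $\Gamma$ on $V$, the game is *$\Gamma$-symmetric* if every element of $\Gamma$ is induced by an automorphism. It is *fair* if it is $\Gamma$-symmetric for a transitive group $\Gamma$. The symmetric games of [3] are those in which every permutation is an automorphism without any relabeling of strategies.

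**Example.** Three players, indexed modulo 3, each announce a bit. If the bits agree, all payoffs are 0. Otherwise one player $P_o$ disagrees with the other two, and her payoff is 0. If she announced 1, then $P_{o+1}$ and $P_{o+2}$ get $-2$ and $1$, respectively. If she announced 0, they get $-1$ and $4$. This game is fair. The advantages of the members over $I$ are as follows.

| | $a_1a_2=00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| $u_1-u_0$ when $a_0=0$ | 0 | −1 | 3 | −1 |
| $u_2-u_0$ when $a_0=0$ | 0 | −3 | 2 | 4 |
| $u_1-u_0$ when $a_0=1$ | −2 | 5 | −4 | 0 |
| $u_2-u_0$ when $a_0=1$ | 1 | 1 | −5 | 0 |

If $P_2$ announces 1 and $P_0$ tosses a fair coin, both strategies of $P_1$ give $\mathbf E[u_1-u_0]=-1/2$. Her product minimax value for $u_1-u_0$ is the least best-response payoff to which independent opponents can hold her, so it is negative. Hence the guarantee of [3] does not give parity in this game.

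## 3. GUARANTEES IN FINITE GAMES

### 3.1 Existential results

**THEOREM 2.** *Every finite game has a handicap system with $w\in[0,1]^V$.*

**COROLLARY 3.** *In every finite game, some player can be put last.*

PROOF. Take $i$ with $w_i$ smallest. The right side of (1) is then nonpositive for every $j$. $\square$

For $N=2$, inequality (1) says that $P_1$ can hold $u_0-u_1$ down to $w_0-w_1$, while $P_0$ can hold it up to the same number. This is the minimax theorem. We derive the master's guarantee first, and prove Theorem 2 in Section 3.3.

### 3.2 Fair games

**THEOREM 4.** *In every finite fair game, $M$ has a parity-safe strategy.*

PROOF. Let $\mu$ put $P_i$ last, and let $\phi$ be an automorphism with $\phi(i)=0$. Then

$$D_{0,\phi(j)}(\phi s,\phi\mu)=D_{ij}(s,\mu)\le0$$

for all $s\in A_i$ and $j\in V$. Hence $\phi\mu$ puts $P_0$ last. $\square$

The theorem applies to finite games with chance moves and private information, through their normal form. The members need only a shared random seed, drawn before play and hidden from $I$.

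### 3.3 Proof of the handicap theorem

We start with the facts about trees that we use. Let $q(k,j)>0$ for all distinct $k,j\in V$. Diagonal entries of $q$, if present, are ignored. An *$i$-tree* is a map $t:V\setminus\{i\}\to V$ whose iteration leads from every vertex to $i$. Put

$$\tau_i(q)=\sum_{i\text{-trees }t}\ \prod_{k\ne i}q(k,t(k)).$$

The quantity $\tau_i(q)$ is linear in each row $q(k,\cdot)$ with $k\ne i$. Crucially, *it does not depend on row $i$*. The Markov chain tree theorem [1] states that

$$\tau_i(q)\sum_{j\ne i}q(i,j)=\sum_{j\ne i}\tau_j(q)\,q(j,i). \tag{2}$$

Indeed, both sides give the total weight of the maps $V\to V$ that have no fixed point and exactly one cycle, with $i$ on that cycle. On the left we remove the arc leaving $i$. On the right we remove the arc of the cycle that enters $i$.

A *challenge* is a triple $c=(i,s,j)$ with $i,j\in V$ and $s\in A_i$. We allow $j=i$. Let $C$ be the set of challenges, and let $y\in\mathbb R^C$ be strictly positive. For a profile $a\in A$, define

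$$q_a(i,j)=y(i,a_i,j),\qquad q(i,j)=\sum_{s\in A_i}y(i,s,j),\qquad Z_i=\tau_i(q).$$

We call $y$ *balanced* if $\sum_jq(i,j)=\sum_jq(j,i)$ for every $i$. Since $\tau_i(q_a)$ does not depend on $a_i$, we may define

$$\mu_i^y(a_{-i})=\frac{\tau_i(q_a)}{Z_i}. \tag{3}$$

By linearity in each row, these numbers sum to 1. To describe $\mu_i^y$ in words, each $P_k$ other than $P_i$ draws a strategy $s$ and a rival $j$ with probability proportional to $y(k,s,j)$. We then condition on the rivals forming an $i$-tree.

For instance, suppose three players sit in a circle. Each one either plays $L$ and points to the next seat, or plays $R$ and points to the previous seat, with equal weights. Then $(P_1,P_2)$ play $LL$, $RL$ and $RR$ with probability $1/3$ each. They never play $LR$, in which they point at each other.

**LEMMA 5.** *For every strictly positive $y$,*

$$\sum_{(i,s,j)\in C}Z_i\,y(i,s,j)\,D_{ij}(s,\mu_i^y)=0. \tag{4}$$

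*If $y$ is balanced, then all the $Z_i$ are equal.*

PROOF. Substitute (3), and combine $s$ and $a_{-i}$ into a single profile $a$. The left side of (4) becomes

$$\sum_{a\in A}\ \sum_{i\ne j}\tau_i(q_a)\,q_a(i,j)\,\bigl(u_i(a)-u_j(a)\bigr).$$

The coefficient of each $u_i(a)$ vanishes, by (2) applied to $q_a$.

Now let $y$ be balanced, and choose $i$ with $Z_i$ largest. By balance and (2),

$$Z_i\sum_{j\ne i}q(j,i)=Z_i\sum_{j\ne i}q(i,j)=\sum_{j\ne i}Z_j\,q(j,i).$$

All the $q(j,i)$ are positive, so $Z_j=Z_i$ for every $j$. $\square$

The handicaps serve to pay for any imbalance in $y$. A *response* is a tuple $r=(w,x^0,\dots,x^n)$ with $w\in\{0,1\}^V$ and $x^i\in A_{-i}$. The *gain* of a challenge against a response is

$$g\bigl((i,s,j),r\bigr)=D_{ij}(s,x^i)-w_i+w_j\in[-2,2].$$

We write $g(y,r)=\sum_cy(c)g(c,r)$.

**LEMMA 6.** *For every strictly positive $y$, there is a random response $r$ with $\mathbf E[g(y,r)]\le0$.*

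PROOF. Let $d_i=\sum_j\bigl(q(i,j)-q(j,i)\bigr)$. These numbers sum to zero, so their positive parts $d_i^+$ and their negative parts $d_i^-$ have the same total $\delta$. Set $w_i=1$ if $d_i>0$, and $w_i=0$ otherwise. Then

$$\sum_{(i,s,j)}y(i,s,j)(w_i-w_j)=\sum_iw_id_i=\delta. \tag{5}$$

If $\delta=0$, let $z=0$. Otherwise let

$$z(i,s,j)=\frac{d_i^-\,d_j^+}{\delta\,|A_i|}.$$

The vector $z$ is nonnegative and has total mass $\delta$. Its outflow minus inflow at $i$ is $d_i^--d_i^+=-d_i$. Hence $y+z$ is positive and balanced.

Draw the $x^i$ independently from $\mu_i=\mu_i^{y+z}$. By Lemma 5 and $|D_{ij}|\le1$,

$$\sum_{(i,s,j)}y(i,s,j)D_{ij}(s,\mu_i)=-\sum_{(i,s,j)}z(i,s,j)D_{ij}(s,\mu_i)\le\delta.$$

Subtracting (5) proves the lemma. $\square$

PROOF OF THEOREM 2. Consider the finite zero-sum game in which the maximizer chooses a challenge, the minimizer chooses a response, and the payoff is $g$. Lemma 6 gives $\min_rg(y,r)\le0$ for every fully mixed $y$. By continuity, the same holds for every mixed $y$.

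By the two-player minimax theorem, there is a random response against which every challenge has nonpositive expected gain. Take the expectation of its first component as the handicap vector, and the distribution of $x^i$ as $\mu_i$. These satisfy (1). $\square$

### 3.4 Several independent players

Let $I$ now control a set $K\subset V$ of $k$ players, where $0<k<N$, and let $M$ control the rest. For a set $B$ of players, let $\bar u_B$ be their average payoff. The *shortfall* of $M$ is

$$\operatorname{sh}(G,K)=\min_{\mu}\ \max_{a_K}\ \bigl(\bar u_K-\bar u_{V\setminus K}\bigr)(a_K,\mu),$$

where $\mu$ ranges over the mixed strategies of $M$.

Fix a permutation group $\Gamma$ on $V$. The sets $\gamma K$, for $\gamma\in\Gamma$, are the *translates* of $K$. Let $p$ be the largest number of pairwise disjoint translates, and let $\rho=N-pk$ be the number of seats they leave uncovered. We say that $K$ *tiles* $V$ if $\rho=0$.

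**THEOREM 7.** *In every finite $\Gamma$-symmetric game, $M$ can form $p-1$ disjoint teams of members, each a translate of $K$, and play so that each team $B$ has $\mathbf E[\bar u_B]\ge\mathbf E[\bar u_K]$ against every strategy of $I$. Moreover, over all such games with payoffs in $[0,1]$,*

$$\sup_G\ \operatorname{sh}(G,K)=\frac{\rho}{N-k}.$$

*In particular, $M$ can match the outsiders' average in all these games if and only if $K$ tiles $V$.*

PROOF. Choose $p$ disjoint translates $K_1,\dots,K_p$, and fix arbitrary strategies for the uncovered players. Regard each $K_\ell$ as a single player with payoff $\bar u_{K_\ell}$. By Corollary 3, some $K_\ell$ can be put last in this game. (This is vacuous if $p=1$.) Apply an automorphism that carries $K_\ell$ to $K$. The images of the other translates are the required teams, and the image of the strategy is the required strategy.

Under this strategy, the members' total expected payoff is at least $(N-k-\rho)\,\mathbf E[\bar u_K]$, since the uncovered members have nonnegative payoffs. As $\bar u_K\le1$, the shortfall is at most $\rho/(N-k)$.

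For the lower bound we generalize the five-player example in Section 3.3 of [3]. Each player announces a number in $\{1,\dots,m\}$. She gets 1 if the set of players announcing her number is a translate of $K$, and 0 otherwise. This game is $\Gamma$-symmetric. In every outcome the paid players form disjoint translates, so at least $\rho$ players are unpaid.

Let $I$ give all his players the same uniformly random number. Whatever $M$ does, with probability at least $1-N/m$ no member announces that number. In this event $\bar u_K=1$ and at least $\rho$ members are unpaid. Otherwise $\bar u_K-\bar u_{V\setminus K}\ge-1$. The shortfall is therefore at least $\rho/(N-k)-2N/m$, and we let $m$ grow. $\square$

For the group of all permutations, $\rho=N\bmod k$, which recovers the divisibility condition of [3]. For $K=\{0\}$, tiling means transitivity. Thus the transitive groups are exactly those whose symmetry always ensures a parity-safe strategy.

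In general, it matters where the outsiders sit. At a round table of six with rotational symmetry, $M$ can always match two outsiders who sit side by side or opposite each other. If exactly one seat separates them, the worst-case shortfall is $1/2$.

### 3.5 A note on correlation

The safe strategies in the existence proofs of [3] come from Nash equilibria, so the members can randomize independently. In fair games this is no longer enough, although its cost is bounded.

**PROPOSITION 8.** *There is a fair game with three players and two strategies each in which no product strategy is parity-safe. In every finite fair game with payoffs in $[0,1]$, some product strategy is $\varepsilon$-parity-safe for $\varepsilon=(1-1/n)^n<1/e$.*

PROOF. Take the example of Section 2.1, and let $E_1,\dots,E_4$ be the expectations of its four rows under $\mu$. Parity-safety means that all four are nonnegative. But $4E_1+E_2+E_3+2E_4=0$ identically, so all four must vanish. The unique solution is

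$$(\mu_{00},\mu_{10},\mu_{01},\mu_{11})=\tfrac17(3,2,1,1).$$

This is not a product distribution, since $\mu_{00}\mu_{11}\ne\mu_{10}\mu_{01}$.

For the second claim, we give every player the power that $I$ has in the selection game of [3]. Each $P_i$ chooses a strategy $a_i$ and a rival $t_i\ne i$, and receives $u_i(a)-u_{t_i}(a)$. The automorphisms of $G$ act on this game, so it has a mixed equilibrium invariant under all of them [13].

By transitivity, all players have the same equilibrium payoff $\theta$. For the same reason, the probabilities $p_{ij}=\Pr[t_i=j]$ satisfy $\sum_{i\ne j}p_{ij}=1$ for each $j$. Let $h_j$ be the number of players who choose $j$ as their rival. Then

$$N\theta=\mathbf E\sum_ju_j(a)(1-h_j)\le\sum_j\Pr[h_j=0]=\sum_j\prod_{i\ne j}(1-p_{ij})\le N\Bigl(1-\frac1n\Bigr)^n,$$

where the last step is the inequality of arithmetic and geometric means. Let the members play their equilibrium strategies. No choice of a strategy and a rival then gives $P_0$ more than $\theta$. $\square$

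## 4. GUARANTEES IN LARGE GAMES

For a game in normal form, (1) is a linear program of polynomial size. With many players the normal form is exponentially large, and general safety questions become intractable. For example, deciding whether a given payoff vector is safe can require $\Omega(m^n)$ payoff queries, since one hidden profile of the members may be the only one that pays. Handicap systems escape this difficulty because the distributions (3) are easy to work with.

By the matrix-tree theorem [17], $\tau_i(q)$ is a determinant. Take the matrix with off-diagonal entries $-q(k,j)$ and zero row sums, and delete row and column $i$. Moreover, for $B\subseteq V\setminus\{i\}$ and a partial profile $b$ on $B$, linearity in the rows gives

$$\Pr_{x\sim\mu_i^y}[x_B=b]=\frac{\tau_i(q')}{Z_i}. \tag{6}$$

Here row $k$ of $q'$ is $y(k,b_k,\cdot)$ for $k\in B$, and $q(k,\cdot)$ otherwise. For rational $y$, we can therefore compute any marginal or conditional probability of a partial profile in polynomial time. We can also sample from $\mu_i^y$, one coordinate at a time.

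### 4.1 Payoffs are given by local tables

Call a game *local* if each $u_i$ is given as a sum of rational tables, each indexed by the strategies of some subset of the players. Graphical and polymatrix games are local.

**THEOREM 9.** *In a local game, an exact handicap system can be computed in time polynomial in the input size. The distributions are output as explicit lists. In particular, one can compute a player and a strategy that puts her last. If the game is fair and automorphisms carrying $P_0$ to each player are given, one can also compute a parity-safe strategy.*

PROOF. Given a positive rational $y$, we first find a pure response $r$ with $g(y,r)\le0$. Start from the random response of Lemma 6. By (6), the conditional expectation of each table, given any partial assignment to $x^i$, is computable in polynomial time. We can thus fix the coordinates of the $x^i$ one by one without increasing the conditional expectation of $g(y,r)$.

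Now consider the system

$$y\ge0,\qquad g(y,r)\ge1\quad\text{for every response }r. \tag{7}$$

Its inequalities have polynomial encoding length. For every rational $y$, we can find a violated one in polynomial time. This is immediate if $y$ has a negative coordinate. Otherwise add $1/(4|C|)$ to every coordinate to obtain $y'$, and find $r$ with $g(y',r)\le0$. Since $|g(c,r)|\le2$, we have $g(y,r)\le1/2$.

The ellipsoid method decides in polynomial time whether a rational polyhedron is empty, given a separation oracle and a bound on the encoding length of its inequalities [9, Chapter 6]. Run it on (7), which is infeasible. Let $R$ be the set of polynomially many responses returned by the oracle. The run is equally valid for the subsystem that uses only $R$, so that subsystem is infeasible too.

Hence the zero-sum game of challenges against $R$ has value at most 0. Otherwise a multiple of an optimal $y$ would satisfy the subsystem. Solve this game by linear programming, and extract a handicap system as in the proof of Theorem 2. The remaining claims follow as in Corollary 3 and Theorem 4. $\square$

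### 4.2 Payoffs can only be queried

A *query* specifies a pure profile and returns the vector of all payoffs at that profile.

**THEOREM 10.** *In any finite game with payoffs in $[0,1]$, a randomized algorithm finds an $\varepsilon$-approximate handicap system with an expected $O(Nm\log(Nm)/\varepsilon^2)$ queries. If automorphisms carrying $P_0$ to each player are given, an $\varepsilon$-parity-safe strategy can be found with an expected $O(m\log(Nm)/\varepsilon^2)$ queries. For rational payoffs, the expected running times are polynomial in $N$, $m$, $1/\varepsilon$ and the bit length of a payoff.*

PROOF. Run the multiplicative weights algorithm [2] with the challenges as experts. In round $t$ it supplies a positive probability vector $y_t$. Draw a response $r_t$ as in Lemma 6. Then $Nm$ queries determine $g(c,r_t)$ for all $c$. For every sequence of responses, the regret bound gives

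$$\max_c\ \frac1T\sum_{t=1}^Tg(c,r_t)\ \le\ \frac1T\sum_{t=1}^Tg(y_t,r_t)+O\!\left(\sqrt{\frac{\log|C|}{T}}\right).$$

Each term $g(y_t,r_t)$ has nonpositive conditional expectation, and $|C|\le N^2m$. Hence, for a suitable $T=O(\log(Nm)/\varepsilon^2)$, the left side has expectation at most $\varepsilon/2$.

The left side is nonnegative, because a challenge with $j=i$ gains 0. By Markov's inequality, it is at most $\varepsilon$ with probability at least $1/2$. This can be checked from the queries already made, and we restart if it fails. The uniform distribution on $r_1,\dots,r_T$ then yields the approximate handicap system.

For the second claim, let $\phi_i$ be the given automorphism with $\phi_i(0)=i$. The experts are now the pairs $(s,j)\in A_0\times V$, with gain $D_{0j}(s,x)$ against $x\in A_{-0}$. Given positive weights $\lambda$ on these pairs, define

$$y(i,\phi_is,\phi_i(j))=\lambda(s,j).$$

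Choose $i$ with probability proportional to $Z_i$, draw $x'$ from $\mu_i^y$, and respond with $x=\phi_i^{-1}x'$. Since $D_{0j}(s,x)=D_{i,\phi_i(j)}(\phi_is,x')$, identity (4) says that the expected weighted gain is zero. Each round takes at most $m$ queries, and the rest of the argument is unchanged.

In both algorithms, the weights can be updated in rational arithmetic and the responses can be sampled using (6). $\square$

### 4.3 Infinitely many players

Corollary 3 fails with infinitely many players, as the constant payoffs $u_i=2^{-i}$ show. The handicap theorem survives, and it is enough for the master.

**THEOREM 11.** *Let $V$ be countable, let each $A_i$ be finite, and let each $u_i:A\to[0,1]$ be continuous in the product topology. Then there is a handicap system with $w\in[0,1]^V$, whose $\mu_i$ are Borel probability measures. If the game is fair, then $M$ has a parity-safe strategy.*

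PROOF. Enumerate the players. For each $k$, fix the strategies of all but the first $k$ players and apply Theorem 2. The probability measures on each compact space $A_{-i}$ form a weakly compact metrizable set. Along a diagonal subsequence, every $w_i$ and every $\mu_i$ therefore converges. Each inequality (1) holds for all large $k$, and passes to the limit by continuity.

Now let the game be fair. For each $\ell\ge1$, choose $i$ with $w_i\le\inf_jw_j+1/\ell$. Then $\mu_i$ puts $P_i$ last up to an error of $1/\ell$. Its image under an automorphism carrying $i$ to 0 is $(1/\ell)$-parity-safe. A weak subsequential limit of these strategies is parity-safe. $\square$

This covers, for example, any fair game on an infinite connected graph of finite degree in which each player has finitely many strategies and her payoff depends only on herself and her neighbors.

## 5. CONCLUSION

We asked how much symmetry a master needs in order to keep each of his members level with an outsider. Our two main answers are:

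- Every finite game has handicaps under which any one player can be put last by the others. Without handicaps, at least one player can be put last.
- Transitive symmetry suffices to protect every member against a single outsider. Against several outsiders, parity of averages can be guaranteed in all games with a given symmetry group exactly when the outsiders' seats tile the set of players.

The strategies may require correlation. Proposition 8 shows that the worst-case cost of giving it up, for payoffs in $[0,1]$, is positive and at most $1/e$. We have not determined its exact value.
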